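# A Short Proof of Exactness for the Convex Relaxation of Alternating Structure Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the question of when a predictive subspace shared by several tasks can be found by convex optimization. Chen, Tang, Liu, and Ye relaxed a nonconvex formulation of this problem (*i*ASO) to a convex one (*r*ASO). They proved that the relaxation is exact whenever the singular values of its optimal weight matrix satisfy $\sigma_h/\sigma_{h+1}\ge 1+1/\eta$. Their proof reduces a matrix problem to an eigenvalue problem by majorization, and then analyzes the latter by exchange and perturbation arguments. We give a proof that needs neither stage. It consists of one comparison of signs and one completed square, and its only background is the diagonalization of symmetric matrices. The same calculation also solves the structure subproblem of *r*ASO without the gap condition.

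**Keywords**

Multitask learning; alternating structure optimization; exact convex relaxation; singular value gap

## 1 Introduction

Related prediction tasks often depend on the same few features, and multitask learning tries to find these features while fitting the predictors. Searching over feature subspaces is a nonconvex problem, so it is commonly replaced by a convex relaxation. One then needs to know when a solution of the relaxation solves the original problem.

Ando and Zhang [1] introduced alternating structure optimization (ASO) for learning a shared subspace. Argyriou et al. [2] learned shared features through a variational form of the trace norm. Jacob et al. [3] relaxed task clustering to obtain the cluster norm, which McDonald et al. [4] later studied as the spectral box-norm. Chen et al. [5], [6] added a ridge penalty to ASO to obtain *i*ASO, and derived its relaxation *r*ASO. Their main theorem [6, Theorem 6.1] states that a singular value gap makes this relaxation exact.

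In this paper, we prove that theorem directly. Suppose first that the singular values take just two values, in the critical ratio $(1+\eta):\eta$. Then the excess cost of any relaxed structure over the leading singular subspace is a perfect square. Increasing the large singular values or decreasing the small ones cannot reduce this excess, and every spectrum satisfying the gap condition arises in this way.

Section 2 recalls the two formulations, and Section 3 contains the complete proof. Section 4 gives a by-product and compares the proof with earlier arguments. Section 5 concludes.

**Notations.** For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The Frobenius norm is $\|\cdot\|_F$. Given $U\in\mathbb R^{d\times m}$, we write

$$UU^T=\sum_{i=1}^d\sigma_i^2\,p_ip_i^T,\qquad \sigma_1\ge\dots\ge\sigma_d\ge0,$$

where $p_1,\dots,p_d$ is any corresponding orthonormal basis of left singular vectors. The singular values are padded with zeros if necessary.

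## 2 The Multitask Formulation and Its Convex Relaxation

Let the columns of $U=[u_1,\dots,u_m]\in\mathbb R^{d\times m}$ be the weight vectors of $m$ tasks, and let $\mathcal L(U)$ be the total empirical loss. In [6], $\mathcal L$ is convex; here it may be any real-valued function. Fix $\alpha,\beta>0$ and an integer $1\le h<d$, and put $\eta=\beta/\alpha$. The *i*ASO problem is

$$(\mathrm F_0)\qquad\min_{U,\{v_\ell\},\Theta}\ \mathcal L(U)+\sum_{\ell=1}^m\left(\alpha\|u_\ell-\Theta^Tv_\ell\|^2+\beta\|u_\ell\|^2\right)\quad\text{subject to}\quad\Theta\Theta^T=I,$$

where $\Theta\in\mathbb R^{h\times d}$ and $v_\ell\in\mathbb R^h$.

We recall its reformulation from [6]. The best choice of $v_\ell$ is $\Theta u_\ell$, which leaves the penalty $\alpha\operatorname{tr}\big(U^T((1+\eta)I-\Theta^T\Theta)U\big)$. Since $\Theta^T\Theta$ is a projection,

$$\big((1+\eta)I-\Theta^T\Theta\big)\big(\eta I+\Theta^T\Theta\big)=\eta(1+\eta)I.$$

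Define

$$J(U,M)=\mathcal L(U)+\alpha\eta(1+\eta)\operatorname{tr}\left(U^T(\eta I+M)^{-1}U\right).$$

Then $\mathrm F_0$ is equivalent to

$$(\mathrm F_1)\qquad\min_{U,\Theta}\ J(U,\Theta^T\Theta)\quad\text{subject to}\quad\Theta\Theta^T=I.$$

The *r*ASO problem is

$$(\mathrm F_2)\qquad\min_{U,M}\ J(U,M)\quad\text{subject to}\quad M\in\mathcal M,$$

where $\mathcal M=\{M:\ 0\preceq M\preceq I,\ \operatorname{tr}M=h\}$. It is a relaxation because $\Theta^T\Theta\in\mathcal M$ whenever $\Theta\Theta^T=I$.

## 3 Recovery of an Optimal Solution to *i*ASO

We begin with an inequality for a fixed weight matrix.

**Lemma 3.1.** *Suppose that the singular values of $U$ satisfy*

$$\eta\,\sigma_h\ge(1+\eta)\,\sigma_{h+1},\tag{1}$$

*and let $\Pi=\sum_{i\le h}p_ip_i^T$. Then $J(U,\Pi)\le J(U,M)$ for every $M\in\mathcal M$.*

**Proof.** Put $A=\eta I+M$ and $B=\eta I+\Pi$. Then $\operatorname{tr}A=\operatorname{tr}B$ and $Bp_i=b_ip_i$, where $b_i=1+\eta$ for $i\le h$ and $b_i=\eta$ for $i>h$. Set

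$$t=\frac{\sigma_h}{1+\eta},\qquad \delta_i=p_i^T(A^{-1}-B^{-1})p_i=p_i^TA^{-1}p_i-\frac1{b_i}.$$

The eigenvalues of $A^{-1}$ lie in $[1/(1+\eta),\,1/\eta]$, and hence so does $p_i^TA^{-1}p_i$. Together with (1), this gives

$$\delta_i\ge0\ \text{ and }\ \sigma_i\ge tb_i\quad(i\le h),\qquad\quad\delta_i\le0\ \text{ and }\ \sigma_i\le tb_i\quad(i>h).$$

In both cases $\sigma_i^2\delta_i\ge t^2b_i^2\delta_i$. Summing over $i$,

$$\begin{aligned}\operatorname{tr}\left(U^T(A^{-1}-B^{-1})U\right)=\sum_{i=1}^d\sigma_i^2\delta_i\ &\ge\ t^2\sum_{i=1}^d b_i^2\delta_i\\ &=t^2\operatorname{tr}\left(BA^{-1}B-B\right)\\ &=t^2\,\big\|A^{-1/2}(B-A)\big\|_F^2\ \ge\ 0.\end{aligned}\tag{2}$$

For the last equality, expand the squared norm as $\operatorname{tr}(BA^{-1}B-2B+A)$ and use $\operatorname{tr}A=\operatorname{tr}B$. The left side of (2) is a positive multiple of $J(U,M)-J(U,\Pi)$. ∎

The exactness theorem follows at once.

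**Theorem 3.1** (Chen et al. [6, Theorem 6.1]). *Let $(U^*,M^*)$ solve $\mathrm F_2$, and let $\sigma_i$ and $p_i$ be the singular values and left singular vectors of $U^*$. Put $\Theta^*=[p_1,\dots,p_h]^T$. If (1) holds, and in particular if $\sigma_h/\sigma_{h+1}\ge1+1/\eta$, then $(U^*,\Theta^*)$ is a global minimizer of $\mathrm F_1$.*

**Proof.** The rows of $\Theta^*$ are orthonormal, so it is feasible. For every $(U,\Theta)$ feasible in $\mathrm F_1$,

$$J(U^*,\Theta^{*T}\Theta^*)\le J(U^*,M^*)\le J(U,\Theta^T\Theta).$$

The first inequality is Lemma 3.1, and the second is the optimality of $(U^*,M^*)$ in $\mathrm F_2$. ∎

Taking $v_\ell^*=\Theta^*u_\ell^*$ gives a global minimizer of $\mathrm F_0$. Note that equality in (1), repeated singular values, and zero singular values need no separate treatment. If $\sigma_h>0$, then $t>0$, and (2) also forces $M^*=\Theta^{*T}\Theta^*$.

## 4 A By-Product and Related Arguments

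Nothing in this section is needed for Theorem 3.1.

### 4.1 Computation of $M$ Without the Gap Condition

The principal intermediate result of [6], its Theorem 4.1, determines an optimal $M$ for a given $U$. It also follows from (2), with a different $B$. The clipping formula below is due to Jacob et al. [3]; see also [4].

**Theorem 4.1.** *Let $U$ have rank $q\ge h$. There is a $t>0$ for which the numbers*

$$b_i=\min\{1+\eta,\ \max\{\eta,\ \sigma_i/t\}\},\qquad i=1,\dots,d,$$

*sum to $d\eta+h$. For any such $t$, the matrix $\widehat M=\sum_i(b_i-\eta)p_ip_i^T$ is the unique minimizer of $J(U,\cdot)$ on $\mathcal M$.*

**Proof.** The sum of the $b_i$ is continuous in $t$. It equals $d\eta+q$ for small $t$ and $d\eta$ for large $t$. Hence a suitable $t$ exists, and $\widehat M\in\mathcal M$.

Given $M\in\mathcal M$, put $A=\eta I+M$ and $B=\eta I+\widehat M$, and define $\delta_i$ as before. Again $\operatorname{tr}A=\operatorname{tr}B$ and $Bp_i=b_ip_i$. If $\sigma_i>tb_i$, then $b_i=1+\eta$, so $\delta_i\ge0$. If $\sigma_i<tb_i$, then $b_i=\eta$, so $\delta_i\le0$. Thus $\sigma_i^2\delta_i\ge t^2b_i^2\delta_i$ for every $i$, and (2) holds unchanged. Its squared norm vanishes only when $M=\widehat M$. ∎

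Since $b_i=\eta$ for $i>q$, the minimization may be restricted to matrices $\sum_{i\le q}\gamma_ip_ip_i^T$. It then amounts to minimizing $\sum_{i\le q}\sigma_i^2/(\eta+\gamma_i)$ subject to $\sum_i\gamma_i=h$ and $0\le\gamma_i\le1$. This is the form stated in [6].

### 4.2 Discussion

The proof in [6] rests on four auxiliary results:

1. An exchange argument orders the solution of the scalar problem above (Lemma 4.1 there).
2. The diagonal of a positive semidefinite matrix is majorized by its spectrum (Lemma 4.2).
3. An optimization over orthogonal matrices reduces the matrix problem to the scalar one (Theorem 4.1).
4. A two-coordinate perturbation shows that the gap forces the scalar solution to consist of zeros and ones (Lemma 6.1).

The shortest route we know from the literature specializes the computation of the cluster norm [3], [4]. It replaces the perturbation by a Lagrange multiplier, but it still has two stages. One first aligns the eigenvectors of $M$ with those of $UU^T$, by a trace inequality of von Neumann type, and then solves a constrained scalar problem. Lemma 3.1 has neither stage. It compares $\Pi$ directly with an arbitrary $M$, and the square in (2) is valid whether or not the two commute.

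One could also verify a first-order optimality condition at $\Pi$, in the manner of Pilanci et al. [7] for Boolean relaxations and Fisher and Garber [8] for subspace problems. That route uses the convexity and the derivative of the matrix inverse, together with Ky Fan's maximum principle on $\mathcal M$ [9]. None of these is used here.

The two ingredients of (2) are individually classical. Comparing terms of known sign against a threshold is the device behind the Neyman–Pearson lemma [10]. The inequality $\operatorname{tr}(BA^{-1}B)\ge\operatorname{tr}B$, for positive definite matrices of equal trace, underlies the variational form of the trace norm in [2]. In addition, $t^2$ plays the role of the multiplier in [3], and the quadratic remainder is analogous to the curvature lemma of Vu et al. [11] for linear objectives on $\mathcal M$. The contribution here is the observation that the sign comparison, applied to $A^{-1}-B^{-1}$, reduces the whole theorem to that one trace inequality. We have not seen this argument elsewhere.

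## 5 Conclusion

We have proved the exactness theorem of Chen et al. at full strength from a single chain of inequalities. The constraint $0\preceq M\preceq I$ fixes the signs of the $\delta_i$, the singular value gap supplies a threshold matching those signs, and the constraint $\operatorname{tr}M=h$ completes the square. The same chain identifies the unique optimal structure matrix for every weight matrix of rank at least $h$.
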